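# THE PARALLEL COMPLEXITY OF BLOCK TRIANGULAR NONLINEAR SYSTEMS WITH LIPSCHITZ COUPLING OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block lower triangular nonlinear system with $m$ blocks can be solved by $m$ consecutive block solves. This paper asks how many of these steps are inherently sequential when the coupling is Lipschitz continuous but need not be differentiable or contractive. It is assumed that a fixed number $d$ of variables passes across each interface between blocks, and that global Euclidean Lipschitz bounds for the transfer maps are known. Let $K\ge1$ bound all products of consecutive Lipschitz bounds. For fixed $d$ and $\delta>0$, with $m^{1+\delta}$ block solves per round,
$$\Theta\big(\min\{m,\ 1+\log(K/\epsilon)/\log m\}\big)$$
rounds are necessary and sufficient, in the worst case, to reach an error of $\epsilon$ times the initial residual. The method is deterministic, uses no derivatives of the coupling, and works from any starting point. The lower bound also holds for randomized methods. With other parameters, the same method takes polylogarithmic parallel time and nearly linear total work whenever $K/\epsilon$ is polynomial in $m$. In particular, every nonexpansive recurrence of fixed dimension can be solved to polynomial accuracy within these bounds. The constants are large and grow rapidly with $d$, and no claim of practical efficiency is made.

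**Key words.** block triangular systems, nonlinear recurrences, nonexpansive maps, parallel complexity, time-parallel methods

**AMS subject classifications.** 65H10, 65Y05, 65Y20, 47H09

## 1. Introduction.

We are concerned with nonlinear systems that have been permuted to block lower triangular form,
$$F_i(x_1,\dots,x_i)=0,\qquad i=1,\dots,m,\tag{1.1}$$
where the number $m$ of blocks is large. Dennis, Martínez, and Zhang [7] solved such systems by forward substitution with Newton steps on the diagonal blocks. They showed that, for fast local convergence, the dependence on earlier blocks need only be Lipschitz. Their fast methods visit the blocks in order. Their fully parallel method, Jacobi–Newton, is shown to converge quadratically only with a lag of $m-1$ iterations. They left parallel variants and globalization for later work. Our question is whether the lag belongs to the problem or only to the method.

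Our first assumption is that the interfaces are narrow. Let $z_i$ collect the components of $x_1,\dots,x_i$ that occur in $F_{i+1},\dots,F_m$. We assume that there are at most $d$ of them, and we pad with zeros so that $z_i\in R^d$. The blocks themselves may be of any size, as when large process models are joined by a few stream variables. We also assume that block $i$ has a unique solution $x_i$ for each value of $z_{i-1}$. Then (1.1) reduces to
$$z_i=g_i(z_{i-1}),\qquad i=1,\dots,m,\qquad z_0\text{ given},\tag{1.2}$$
where one evaluation of $g_i$ is one solve of the $i$th diagonal block. We write $z^*$ for the solution. Once the interface values are known, all the $x_i$ are recovered concurrently.

Our second assumption is that we know numbers $\lambda_i$ and $K\ge1$ such that, in the Euclidean norm,
$$|g_i(z)-g_i(y)|\le\lambda_i|z-y|\quad\text{for all }z,y,\qquad \lambda_j\lambda_{j+1}\cdots\lambda_i\le K\quad\text{for all }j\le i.\tag{1.3}$$
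No other regularity is assumed. The central case is $\lambda_i=K=1$, in which the maps are *nonexpansive*. Errors then do not grow, but they need not decay either, so the last block may depend fully on the first.

We count *rounds*. In a round, a method evaluates the maps at several points, all chosen before any of the results is seen. The residual of a sequence $z$ starting at $z_0$ is
$$r(z)=\sum_{i=1}^m|z_i-g_i(z_{i-1})|.$$
Given an arbitrary guess $z^0$ starting at $z_0$, and $0<\epsilon<1$, the task is to find $z$ with
$$\max_i|z_i-z_i^*|\le\epsilon\,r(z^0).\tag{1.4}$$

For fixed $d$ and $\delta>0$, we determine the number of rounds needed with $m^{1+\delta}$ evaluations per round, up to a constant factor. If $K/\epsilon$ is polynomial in $m$, that number is bounded independently of $m$. In the same range, polylogarithmic parallel time can be had for a polylogarithmic factor more work than forward substitution. Thus, under these assumptions, the lag can be removed with no smoothness, no contraction, and no good initial guess.

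## 2. Earlier parallel methods.

Forward substitution takes $m$ rounds. A globally convergent inexact-Newton method for reducible systems was given by Krejić and Martínez [11]. The Jacobi iteration $z_i\leftarrow g_i(z_{i-1})$ is parallel, but it moves information by one block per round. It takes $m$ rounds even when every $g_i$ is the identity, $z_0=1$, and the rest of the guess is zero. For exact evaluation of rational recurrences of degree greater than one, Kung [12] showed that parallel arithmetic gains at most a constant factor. The methods that gain more are approximate, and they fall into two families (see the survey by Gander [8]).

The first family corrects a cheap model of the recurrence. It includes the methods of Bellen and Zennaro [3] and Chartier and Philippe [6], parareal [14], and parallel Newton and Broyden methods [13], [19]. Related multigrid methods have been applied to proximal gradient iterations [1]. Guarantees of fast convergence in this family typically rest on smoothness, an accurate coarse model, or contraction (see also [20]).

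The analysis of Gonzalez, Kozachkov, Zoltowski, Clarkson, and Linderman [9] is closest to our question. For smooth maps, they prove global linear convergence of Newton's method with a prefactor that may be exponential in $m$. They obtain time $O(\log^2m)$ when that prefactor is bounded. At Lyapunov exponent zero, their guaranteed region of quadratic convergence has a residual radius of order $m^{-2}$.

The second family goes back to Nievergelt [18] (see also Barker [2]). One tabulates each $g_i$ on a grid and composes the tables by recursive doubling [10]. This needs neither derivatives nor contraction. However, the usual estimate adds $m$ interpolation errors, so for Lipschitz maps it calls for about $m^d$ evaluations of *each* block. Likewise, the simulation of logarithmic-space computations gives polylogarithmic depth at polynomial cost, as noted for recurrent networks by Merrill et al. [15]. We know of no earlier method that has both polylogarithmic depth and nearly linear work for all nonexpansive recurrences of a fixed dimension $d\ge2$.

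Our method uses coarse tables, together with recursive calls in dimension $d-1$. Section 3 introduces the measure of error that makes this possible, and §4 describes the method. The theorems are stated in §5 and illustrated in §6. Section 7 is a summary, and the proofs are in the Appendix.

## 3. Residuals vs. losses.

Let $g:R^d\to R^d$ be nonexpansive. We call $(p,q,\ell)$ a *link* for $g$, with *loss* $\ell$, if
$$|g(y)-q|^2\le|y-p|^2+\ell\qquad\text{for all }y\in R^d.\tag{3.1}$$
A link remains a link when its loss is increased. For points $p^\nu$ and weights $\pi_\nu\ge0$ with sum one, put $\bar p=\sum\pi_\nu p^\nu$ and
$$\operatorname{Var}(p)=\sum_\nu\pi_\nu|p^\nu-\bar p|^2=\sum_{\nu<\nu'}\pi_\nu\pi_{\nu'}|p^\nu-p^{\nu'}|^2 .$$

LEMMA 3.1.

(a) *Losses are nonnegative, and $(u,g(u),0)$ is a link. If $g$ maps into the unit ball and $|v-g(u)|\le\Delta\le1$, then $(u,v,5\Delta)$ is a link.*

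(b) *If the $(p^\nu,q^\nu,\ell^\nu)$ are links, then so is their average*
$$\Big(\bar p,\ \bar q,\ \sum_\nu\pi_\nu\ell^\nu+\operatorname{Var}(p)-\operatorname{Var}(q)\Big).$$

(c) *Any two links satisfy $|q-q'|^2\le|p-p'|^2+2\ell+2\ell'$.*

*Proof.* For (a), take $y=p$ in (3.1), and note that
$$(|g(y)-g(u)|+\Delta)^2\le|y-u|^2+4\Delta+\Delta^2$$
when $g$ maps into the unit ball. For (b), average (3.1) and apply the identity $\sum\pi_\nu|y-p^\nu|^2=|y-\bar p|^2+\operatorname{Var}(p)$ on both sides. Part (c) says that the average of two links with equal weights has nonnegative loss. □

These facts are not new. Under Minty's correspondence [16], links are elements of the enlargement of a monotone operator, and (b) is the transportation formula of Burachik, Sagastizábal, and Svaiter [5].

A *path* on the index interval $[a,e]$ is a sequence of links $(p_{i-1},p_i,\ell_i)$ for the maps $g_i$, $a<i\le e$. Its loss is $L=\sum\ell_i$. Paths on the same interval can be averaged link by link. By (3.1), a path on $[0,m]$ with $p_0=z_0$ satisfies
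$$|z_i^*-p_i|^2\le L\qquad\text{for all }i.\tag{3.2}$$
It therefore suffices to find a path of small loss, in the spirit of the variational principle of Brezis and Ekeland [4].

Suppose that we have one path, called the *reference*, with links $(c_{i-1},c_i,w_i)$. For another path on $[a,e]$, put $\rho_i=|p_i-c_i|$ and $W=\sum_{a<i\le e}w_i$. Its *scale* and its *drop* are
$$S=\rho_a^2+W,\qquad D=\rho_a^2-\rho_e^2+3W+2L.\tag{3.3}$$
The drop is additive over consecutive intervals. By Lemma 3.1(c), each step contributes
$$D_i=\rho_{i-1}^2-\rho_i^2+3w_i+2\ell_i\ge w_i\ge0.\tag{3.4}$$

The method rests on a dichotomy. One interpolation on a coarse grid adds a loss that is a small fraction of $S$. If the drop is not too small compared with $S$, we charge this loss to the drop. These charges do not accumulate with $m$, because the squared distances in (3.3) telescope.

If the drop is very small, the path stays close to a sphere centered on the reference. Its radial coordinate is then nearly known, and we can recompute the other coordinates from a nonexpansive recurrence of dimension $d-1$.

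## 4. The method.

We define a procedure $\mathrm{Reduce}_d$ by recursion on $d$. Fix integers $b\ge2$ and $n\ge1$, and put
$$M=b^n,\qquad N=bn,\qquad \eta=\eta_0/N^2,\qquad \omega=1/(8M^5).\tag{4.1}$$
Here $\eta_0\le1/100$ is a positive absolute constant, small enough for Lemma A1. These parameters are the same in all recursive calls.

The input of $\mathrm{Reduce}_d$ is a nonexpansive recurrence in $R^d$ of length $m\le M$, a sequence $z$, and a positive bound $r\ge r(z)$. Its specification is to return $z^+$ with $r(z^+)\le r/M$. For $d=0$ there is nothing to do.

**4.1. Normalization and passes.** Nonexpansiveness gives $|z_i^*-z_i|\le r$. We replace $g_i$ by the map
$$y\mapsto\big(g_i(z_{i-1}+ry)-z_i\big)/r$$
followed by projection onto the unit ball, and we call the result $g_i$ again. The new maps are nonexpansive. Their trajectory from $0$ is $(z_i^*-z_i)/r$.

The first reference has $c_i=0$ and $w_i=1$. We improve it in $5n+3$ *passes* and return $z_i^+=z_i+rc_i$. Each pass begins by adding $\omega$ to every $w_i$. It then builds the tables described next.

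**4.2. Windows and tables.** For $0\le j\le n$, the *windows of level $j$* are the intervals
$$[\,tb^j,\ \min\{(t+1)b^j,m\}\,],\qquad t=0,1,\dots,\quad tb^j<m.$$
The only window of level $n$ is $[0,m]$.

Let $h=\eta^4\sqrt{\omega/d}$. Let $G_1$ consist of $0$ and the numbers $\pm h(1+\eta^4)^t$, $t=0,1,\dots$, up to the first $t$ for which the modulus is at least $4$. The grid is $G=G_1^d$.

For each window $[a,e]$ and each $\xi\in G$, the table holds one path on $[a,e]$ starting at $c_a+\xi$. At level $0$, this entry is the link $(u,g_e(u),0)$ with $u=c_a+\xi$. All entries of level $0$ are computed in one round.

**4.3. Continuation.** Let $[a,e]$ have level $j\ge1$, and suppose that the lower levels are complete. Given an index $k\in[a,e]$ and a point $p_k$, we build a path on $[k,e]$ without new evaluations.

Split $[k,e]$ from the left, always taking the window of largest level below $j$ that starts at the current index. This uses at most $b$ windows of each level, and hence at most $N$ in all. On the first window, write $p_k-c_k$ as a convex combination of at most $2^d$ neighboring grid points by multilinear interpolation. Average the corresponding table entries with these weights. The result starts exactly at $p_k$. Repeat from its endpoint on the next window, and so on.

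**4.4. Correction in one dimension less.** This step takes a path on $[a,e]$ with small drop and recomputes an initial part of it. Put
$$\gamma=\eta^5,\qquad\tau=1-2\gamma,\qquad\beta=\gamma/\tau,\qquad f_i=p_i-c_i.$$
The $f_i$ will be nonzero whenever the step is used. Let $\Pi_i$ be the orthogonal projection onto $H_i=f_i^\perp$, and define
$$\hat g_i:H_{i-1}\to H_i,\qquad \hat g_i(y)=\Pi_i\big(g_i(p_{i-1}+\beta f_{i-1}+y)-c_i\big).\tag{4.2}$$
In orthonormal bases, this is a nonexpansive recurrence in $R^{d-1}$. Take $y_a=0$. We will have $|c_i|\le2$, so the zero sequence has residual at most $3M$. By $C_0$ successive calls of $\mathrm{Reduce}_{d-1}$, obtain $y_i\in H_i$ with
$$\sum_{a<i\le e}\Delta_i\le\eta^8\omega/10,\qquad\Delta_i=|y_i-\hat g_i(y_{i-1})|.\tag{4.3}$$
Since $N\le M$, we have $\eta^8\omega\ge\eta_0^8M^{-21}/8$. Hence $C_0$ can be taken to be an absolute constant.

Put $u_i=p_i+\beta f_i+y_i$. In one more round, compute
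$$s_i=\langle g_i(u_{i-1})-u_i,\ f_i\rangle/\rho_i^2,\qquad v_i=u_i+s_if_i .$$
Then $g_i(u_{i-1})-v_i=\hat g_i(y_{i-1})-y_i$. With $\ell_i'=5\Delta_i$, we therefore have three links for $g_i$:
$$(u_{i-1},v_i,\ell_i'),\qquad(p_{i-1},p_i,\ell_i),\qquad(c_{i-1},c_i,w_i).\tag{4.4}$$
The links of the first kind fail to form a path only because of the radial gaps $s_if_i$. We close the gaps by shifting weight between the other two. Set
$$\sigma_a=\gamma,\qquad\sigma_i=\sigma_{i-1}+\tau s_i .$$
Let $k$ be the first index with $\sigma_k\notin[0,2\gamma]$, or $k=e$ if there is none. For $a<i\le k$, average the links (4.4) with the weights $\tau$, $\sigma_{i-1}$, and $2\gamma-\sigma_{i-1}$. Since $\tau(1+\beta)=1-\gamma$, the average joins $\tilde p_{i-1}$ to $\tilde p_i$, where
$$\tilde p_i=c_i+(1-\gamma+\sigma_i)f_i+\tau y_i.\tag{4.5}$$
This is the *corrected path* on $[a,k]$. It starts at $\tilde p_a=p_a$.

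**4.5. Completing a pass.** For $j=1,\dots,n$, do the following concurrently for all windows $[a,e]$ of level $j$ and all $\xi\in G$.

1. Build a provisional path by continuation from $c_a+\xi$.
2. If it has $D\ge\eta^6S$, store it.
3. Otherwise, correct it as in §4.4, extend the corrected path from $k$ to $e$ by continuation, and store the result.

The entry of level $n$ with $\xi=0$ is the next reference.

## 5. Complexity results.

Throughout this section, $m\ge2$ and $0<\epsilon<1$. Implied constants depend only on $d$ unless we say otherwise. Arithmetic means exact real operations, including comparisons and square roots, on a parallel machine with concurrent reads.

THEOREM 5.1. *Assume* (1.3), *and let $b\ge2$ and $n\ge1$ be integers with $M=b^n\ge m$. From any guess $z^0$, a rescaling followed by repeated calls of $\mathrm{Reduce}_d$ produces $z$ satisfying* (1.4) *and $r(z)\le\epsilon r(z^0)$ in*
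$$O\left(n^{2d}\Big(1+\frac{\log(K/\epsilon)}{\log M}\Big)\right)\tag{5.1}$$
*rounds. In each round, every $g_i$ is evaluated at $O((bn)^{9d^2})$ points. The arithmetic for each round takes $O(m(bn)^{9d^2+1})$ operations and parallel time $O((bn)^2)$.*

*Proof.* See the Appendix.

Taking $b=2$ and $n=\lceil\log_2m\rceil$ gives the following result.

COROLLARY 5.2. *Assume* (1.3), *and count an evaluation as one operation. Then* (1.4) *can be achieved with*
$$\text{parallel time }\ O\big((\log m)^{2d+1}\log(mK/\epsilon)\big),\qquad\text{total work }\ O\big(m(\log m)^{11d^2}\log(mK/\epsilon)\big).$$

The next theorem shows that the factor $\log(K/\epsilon)$ is needed. Its proof adapts the hiding argument that is standard in parallel optimization (see Nemirovski [17]).

THEOREM 5.3. *Let $d,P\ge1$ be integers and let $K\ge1$. Suppose that a method, possibly randomized, has access to the $g_i$ only through $R$ rounds of at most $P$ evaluations each. If it achieves* (1.4) *with probability greater than $1/2$ on every problem satisfying* (1.3), *then*
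$$R\ge\max\left\{1,\ \min\left\{m,\ \left\lfloor\frac{d\log(K/\epsilon)}{\log(4mP)}\right\rfloor\right\}\right\}.$$

*Proof.* See the Appendix.

*Remark.* Some restriction on the dimension is therefore necessary. If $d\ge m\log_2(4mP)$, then $m$ rounds are needed even for $K=1$ and $\epsilon=1/2$.

THEOREM 5.4. *Fix $d\ge1$ and $\delta>0$, and allow $\lceil m^{1+\delta}\rceil$ evaluations per round. The least number of rounds that achieves* (1.4) *on all problems satisfying* (1.3) *is*
$$\Theta\left(\min\left\{m,\ 1+\frac{\log(K/\epsilon)}{\log m}\right\}\right),$$
*with constants depending only on $d$ and $\delta$. The same holds for randomized methods with success probability greater than $1/2$.*

*Proof.* In Theorem 5.1, take $n=\lceil9d^2/\delta\rceil$ and $b=\lceil m^{1/n}\rceil$. Each round then has $O(m^{1+\delta})$ evaluations and splits into $O(1)$ admissible rounds. Forward substitution gives the bound $m$. The lower bound follows from Theorem 5.3, since $\log(4mP)=O(\log m)$. □

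Our last result shows that only the undamped part of the interface needs to be small.

THEOREM 5.5. *Let the interface vectors be $z=(z^{(1)},z^{(2)})\in R^d\times R^{d_2}$, with $d_2$ arbitrary. Suppose that, for a known $\theta\in[0,1)$ and all $z,y$,*
$$|g_i(z)-g_i(y)|^2\le\lambda_i^2\big(|z^{(1)}-y^{(1)}|^2+\theta^2|z^{(2)}-y^{(2)}|^2\big),\tag{5.2}$$
*with $\lambda_i$ and $K$ as in* (1.3). *Then* (1.4) *can be achieved with the number of evaluations per round given in Theorem* 5.1, *and with $O((\log M)/(1-\theta))$ times the number of rounds in* (5.1). *These bounds do not depend on $d_2$.*

*Proof.* See the Appendix.

## 6. Examples.

In each example, $d$ is fixed.

*Bidiagonal systems.* Let $F_i=F_i(x_{i-1},x_i)$ with $x_i\in R^d$. Suppose that each $F_i(x_{i-1},\cdot)$ is a bijection with a $\Gamma$-Lipschitz inverse, and that $F_i$ is $\alpha$-Lipschitz in $x_{i-1}$. These are global forms of hypotheses (5.2) and (5.4) of [7], and they give $\lambda_i=\Gamma\alpha$. If $\Gamma\alpha\le1+O(m^{-1}\log m)$, then $K$ is polynomial in $m$. Theorem 5.4 then gives polynomial accuracy in a bounded number of rounds.

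*Stiff and nonsmooth evolution equations.* Consider $\dot z+A(t,z)\ni0$, where $A(t,\cdot)+\mu I$ is maximal monotone and $\mu\ge0$. This allows dry friction and moving convex constraints. An implicit Euler step of length $h$, with $h\mu\le1/2$, has Lipschitz constant at most $(1-h\mu)^{-1}\le e^{2h\mu}$. By Corollary 5.2, $m$ steps covering a time $T$ can be computed in parallel time
$$O\big((\log m)^{2d+1}(\mu T+\log(m/\epsilon))\big),$$
measured in implicit solves. No Lipschitz constant of $A$ enters this bound.

*Optimization iterations.* A projected or proximal gradient step for a convex problem is nonexpansive if the step length is at most $2/\Lambda$, where $\Lambda$ is a Lipschitz constant of the gradient. The objective may change from step to step. Thus $K=1$ for the whole sequence of iterates of a stochastic gradient method of this kind, provided that its samples are drawn in advance.

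*Large dissipative systems.* Suppose that $A(t,\cdot)$ is continuous and that
$$\langle A(t,z)-A(t,y),z-y\rangle\ge\nu|z^{(2)}-y^{(2)}|^2,\qquad\nu>0 .$$
After $z^{(2)}$ is multiplied by $(1+2h\nu)^{1/2}$, the implicit Euler step satisfies (5.2) with $\lambda_i=1$ and $\theta=(1+2h\nu)^{-1/2}$. An example is a discretized heat equation with Neumann conditions and a monotone reaction term. There $z^{(1)}$ is the mean value, so $d=1$ on every mesh.

## 7. Summary and future research.

For block triangular systems with interfaces of fixed dimension and known Lipschitz bounds, we have found the number of rounds needed with $m^{1+\delta}$ evaluations per round, up to a constant factor. It is governed by $\log(K/\epsilon)$. A long chain of blocks is not in itself an obstacle to parallel solution with nearly linear work, even when the coupling is neither smooth nor contractive.

The method as described is not practical, and we have made no numerical tests. Its grids are designed for the worst case, and building table entries only on demand is a natural next step. We have not determined the best dependence on $d$ or the best powers of $\log m$ in Corollary 5.2. The proof uses the inner product throughout, so it does not cover maps that are nonexpansive only in the $\ell_1$ or $\ell_\infty$ norm. Nor does it allow $K$ to be replaced by a bound on the Lipschitz constants of the compositions $g_i\circ\cdots\circ g_j$, which can be much smaller.

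## A. Proofs of the complexity results.

In Lemmas A1 and A2, the maps are normalized as in §4.1, and the reference satisfies $c_0=0$, $|c_i|\le2$, and $w_i\ge\omega$. We also assume that $\mathrm{Reduce}_{d-1}$ meets its specification. Lemma A3 closes this induction.

LEMMA A1. *Suppose that a path on $[a,e]$ has $D\le\eta^6S$ and $L\le\eta^6S$. If $\eta_0$ is a sufficiently small absolute constant, then no $f_i$ vanishes, and the corrected path on $[a,k]$ has loss at most $\eta^7S$. If $k<e$, its drop is at least $\eta^6S$.*

*Proof.* Divide all lengths by $\sqrt S$ and all losses by $S$. The relations used below are homogeneous, so we may take $S=1$. All implied constants in this proof are absolute.

By (3.4), $W\le D\le\eta^6$ and
$$\sum_{a<i\le e}|\rho_{i-1}^2-\rho_i^2|\le D+3W+2L\le6\eta^6 .$$
Since $\rho_a^2=1-W$, it follows that
$$|\rho_i^2-1|\le7\eta^6,\qquad a\le i\le e.\tag{A.1}$$
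Thus $f_i\ne0$, and the correction is defined. Before the scaling we had $S\ge\omega$, so (4.3) gives $\sum\ell_i'\le\eta^8$. Hence the numbers
$$E_i=w_i+\ell_i+\ell_i'+|\rho_{i-1}^2-\rho_i^2|$$
have sum at most $9\eta^6$.

Define
$$A_i=|u_{i-1}-c_{i-1}|^2-|v_i-c_i|^2,\qquad B_i=|u_{i-1}-p_{i-1}|^2-|v_i-p_i|^2 .$$
Lemma 3.1(c), applied to (4.4), gives $A_i,B_i\ge-2E_i$. Therefore
$$|A_i|\le A_i+4E_i,\qquad|B_i|\le B_i+4E_i.\tag{A.2}$$
We have $u_i-p_i=\beta f_i+y_i$ and $v_i-p_i=(\beta+s_i)f_i+y_i$, with $y_i\perp f_i$. Expanding the squares gives
$$B_i=|y_{i-1}|^2-|y_i|^2+\beta^2(\rho_{i-1}^2-\rho_i^2)-(2\beta s_i+s_i^2)\rho_i^2,\tag{A.3}$$
$$A_i=B_i+(1+2\beta)(\rho_{i-1}^2-\rho_i^2)-2s_i\rho_i^2.\tag{A.4}$$

From now on, sums run over $a<i\le k$. Put $Z=\sum|s_i|$ and $T=\sum s_i$. Summing (A.3), and using (A.2) and $y_a=0$, we get
$$\sum|B_i|+|y_k|^2+\sum s_i^2\rho_i^2=O(\eta^6+\gamma Z).\tag{A.5}$$
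By (A.1), $\sum s_i\rho_i^2=T+O(\gamma Z)$. Summing (A.4), and using (A.2) and (A.5), we get
$$\sum|A_i|\le-2T+O(\eta^6+\gamma Z).\tag{A.6}$$
Equation (A.4) also gives $|s_i|\le2|s_i|\rho_i^2\le|A_i|+|B_i|+2E_i$. Hence $Z\le-2T+O(\eta^6+\gamma Z)$. For small $\eta_0$, the last term can be absorbed, and
$$0\le Z\le-4T+O(\eta^6).\tag{A.7}$$
In particular,
$$\sigma_k=\gamma+\tau T\le\gamma+O(\eta^6)<2\gamma.\tag{A.8}$$

Next we bound the last step. Since $\sigma_{k-1}\in[0,2\gamma]$, we have $|T|\le\gamma/\tau+|s_k|$. So $Z=O(\gamma+|s_k|)$ by (A.7). Now (A.5) gives $s_k^2=O(\eta^6+\gamma|s_k|)$, whence $|s_k|=O(\eta^3)$. Substituting back into (A.5)–(A.7), we obtain
$$Z=O(\eta^3),\qquad|y_k|^2=O(\eta^6),\qquad\sum(|A_i|+|B_i|)=O(\eta^3).\tag{A.9}$$

Write $\sigma=\sigma_{i-1}$ and $\sigma'=2\gamma-\sigma_{i-1}$. Both lie in $[0,2\gamma]$ for $i\le k$. By Lemma 3.1(b) and the pairwise formula for the variance, the $i$th corrected link has loss
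$$\tau\ell_i'+\sigma\ell_i+\sigma'w_i+\tau\sigma B_i+\tau\sigma'A_i+\sigma\sigma'(\rho_{i-1}^2-\rho_i^2)\le\ell_i'+2\gamma(E_i+|A_i|+|B_i|).$$
By (A.9), the total is $O(\eta^8)$. This is at most $\eta^7$ for small $\eta_0$.

Finally, let $k<e$. Then $\sigma_k\notin[0,2\gamma]$, so (A.8) gives $-|s_k|\le\sigma_k<0$. Hence $0\le1-\gamma+\sigma_k\le1-\gamma$. By (4.5), (A.1), and (A.9),
$$|\tilde p_k-c_k|^2\le(1-\gamma)^2\rho_k^2+|y_k|^2\le1-2\eta^5+O(\eta^6).$$
The drop of the corrected path is at least
$$\rho_a^2-|\tilde p_k-c_k|^2\ge2\eta^5-O(\eta^6),$$
which is at least $\eta^6$ for small $\eta_0$. □

LEMMA A2. *All table entries are well defined. Their points, except possibly the first, have norm at most $2$. Each entry of level $j$ satisfies*
$$L\le\kappa_jD+\eta^7S,\qquad\kappa_j=10N\eta j.\tag{A.10}$$
*The next reference has loss at most $b^{-1}\sum_{i=1}^mw_i$.*

*Proof.* Note that $\kappa_j\le\kappa_n=10\eta_0/b\le1/20$. We use induction on $j$. At level $0$ we have $L=0$, and the endpoints lie in the unit ball.

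Let $j\ge1$ and $\kappa=\kappa_{j-1}$. Since drops are nonnegative, all entries of lower level satisfy (A.10) with $\kappa$. Every noninitial point of a new path is a convex combination of points $v_i$, points $c_i$, and noninitial points of earlier paths. All of these have norm at most $2$. Consequently, each vector to be interpolated either belongs to $G$ or has norm at most $4$, and so lies within the grid.

*Step 1: one interpolation.* Consider one window $[a',e']$ of a continuation. Let the averaged entries have losses, drops, and scales $L^\nu,D^\nu,S^\nu$. Let their average have $L',D',S'$, and let $V_i$ be the variance of their points at index $i$.

A coordinate with value $t$ lies between grid nodes at distance at most $\max\{h,\eta^4|t|\}$ from each other. Therefore
$$V_{a'}\le dh^2+\eta^8|p_{a'}-c_{a'}|^2=\eta^8\big(\omega+|p_{a'}-c_{a'}|^2\big)\le\eta^8S'.$$
Lemma 3.1(b) and the variance identity give
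$$L'=\sum\pi_\nu L^\nu+V_{a'}-V_{e'},\qquad D'=\sum\pi_\nu D^\nu+V_{a'}-V_{e'},\qquad\sum\pi_\nu S^\nu=S'+V_{a'}.$$
Hence
$$L'-\kappa D'\le\eta^7(S'+V_{a'})+V_{a'}\le2\eta^7S'.\tag{A.11}$$

*Step 2: concatenation.* Consider a path on a window $[a,e]$ of level $j$, with quantities $L,D,S$. Suppose that it consists of a possibly empty initial part with loss at most $\eta^7S$, followed by a continuation.

By Lemma 3.1(c), the scale of each piece $[a',e']$ of the continuation satisfies
$$S'\le\rho_a^2+2L+2\sum_{a<i\le a'}w_i+\sum_{a'<i\le e'}w_i\le2(S+L).$$
There are at most $N$ pieces, and their drops have sum at most $D$. Summing (A.11) and adding the initial part gives
$$L\le\kappa D+5N\eta^7(S+L).$$
Since $D\le3(S+L)$ and $3\kappa+5N\eta^7\le1/2$, it follows that $L\le S$. Thus
$$L\le\kappa D+10N\eta^7S.\tag{A.12}$$
If such a path has $D\ge\eta^6S$, then (A.12) gives $L\le\kappa_jD$, and (A.10) holds.

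*Step 3: the stored entry.* If the provisional path is stored, Step 2 applies directly. Otherwise it has $D<\eta^6S$, and (A.12) gives $L\le\kappa_j\eta^6S\le\eta^6S$. Lemma A1 therefore applies.

The stored path has the same first point as the provisional path, and hence the same scale $S$. If $k=e$, its loss is at most $\eta^7S$. If $k<e$, it has the form considered in Step 2, and its drop is at least $\eta^6S$ by Lemma A1 and (3.4). In both cases (A.10) holds. This completes the induction.

For the next reference, $\rho_0=0$, so $S=W$ and $D\le3W+2L$. By (A.10),
$$L\le\frac{3\kappa_n+\eta^7}{1-2\kappa_n}\,W\le\frac Wb,$$
because $\kappa_n\le1/(10b)$ and $\eta^7\le1/(100b)$. □

LEMMA A3. *The procedure $\mathrm{Reduce}_d$ meets its specification in $O(n^{2d})$ rounds, with the costs per round stated in Theorem* 5.1.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. The first reference has loss $m\le M$. By Lemma A2, a pass turns a loss $L$ into at most $(L+M\omega)/b$. After $5n+3$ passes, the loss is at most
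$$Mb^{-5n-3}+M\omega\le1/(4M^4).$$
By (3.2), $|z_i^+-z_i^*|\le r/(2M^2)$. For the original nonexpansive maps, this gives
$$r(z^+)\le\sum_{i=1}^m\big(|z_i^+-z_i^*|+|z_{i-1}^+-z_{i-1}^*|\big)\le r/M.\tag{A.13}$$

Run all entries of a level on a common schedule, leaving idle those that need no correction. The number $R_d$ of rounds satisfies $R_0=0$ and
$$R_d\le(5n+3)\big(1+n(C_0R_{d-1}+1)\big).$$
Hence $R_d=O(n^{2d})$.

We have $|G_1|=O(\eta^{-4}\log(M/\eta))=O(N^9)$. Each block lies in one window of each level, and an evaluation of $\hat g_i$ costs one evaluation of $g_i$. So the number $Q_d$ of evaluations of one map in one round satisfies $Q_d\le|G_1|^dQ_{d-1}$, where we set $Q_0=1$. Thus $Q_d=O(N^{9d(d+1)/2})=O(N^{9d^2})$.

It remains to count arithmetic. In a continuation on $[a,e]$, the interpolation weights depend only on endpoints. They are found in at most $\min\{N,e-a\}$ consecutive steps, each using $O(1)$ binary searches in $G_1$. All other work on an entry consists of operations done independently at each index, sums, prefix sums, and the search for $k$. Apart from recursive calls, an entry therefore takes $O((e-a)N)$ operations and parallel time $O(N\log N+\log M)=O(N^2)$. The grids can be generated within the stated bounds by prefix products. Between two rounds of the schedule, only $O(1)$ such stages occur at each of the $d$ depths of recursion. Each block belongs to at most $Q_d$ active entries at each depth, and the stated costs follow. □

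*Remark.* Exact block solves are not essential for Lemma A3. Suppose that each evaluation has error at most $M^{-Cd}r$, where $C$ is a large absolute constant. By Lemma 3.1(a), we can account for this by adding $O(M^{-Cd})$ to each loss of level $0$ and to each $\ell_i'$. The two bounds used above, $L\le\eta^7\omega$ at level $0$ and $\sum\ell_i'\le\eta^8\omega$, still hold. The recursive calls have residual bounds at least $M^{-C_0}$, so they inherit the hypothesis when $C\ge C_0$.

*Proof of Theorem* 5.1. Put $K_0=1$ and $K_i=\max\{1,\lambda_iK_{i-1}\}$. By (1.3), $1\le K_i\le K$. In the variables $z_i/K_i$, the maps are $y\mapsto g_i(K_{i-1}y)/K_i$, and these are nonexpansive. Their residual $\tilde r$ satisfies
$$\tilde r(z)\le r(z)\le K\tilde r(z),\qquad\max_i|z_i-z_i^*|\le K\tilde r(z).$$
Compute $\tilde r(z^0)$ in one round, and stop if it is zero. Otherwise, make $\lceil\log(K/\epsilon)/\log M\rceil$ calls of $\mathrm{Reduce}_d$, dividing the residual bound by $M$ each time. The result has $\tilde r(z)\le(\epsilon/K)r(z^0)$. Lemma A3 gives the costs. □

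*Proof of Theorem* 5.3. Take $z_0=0$ and the zero guess. First let $g_1$ be constant, equal to either of two opposite unit vectors, and let the other maps vanish. No output satisfies (1.4) for both problems, so $R\ge1$.

Now let $k$ be the inner minimum in the statement. Suppose that $k\ge2$ and $R\le k-1$. Put $\chi=(4mP)^{-1/d}$, so that $\epsilon\le K\chi^k$. Let $\xi_1,\dots,\xi_k$ be independent and uniform in the unit ball. Take $\lambda_k=K$ and all other $\lambda_i=1$. Define $g_1\equiv\xi_1$, $g_i\equiv0$ for $i>k$, and
$$g_i(z)=\lambda_i\max\{0,\ \chi^{i-1}-|z-\chi^{i-2}\xi_{i-1}|\}\ \xi_i,\qquad2\le i\le k.$$
Then (1.3) holds, and $z_i^*=\lambda_i\chi^{i-1}\xi_i$ for $1\le i\le k$. If $2\le i\le k$ and $z$ is independent of $\xi_{i-1}$, a comparison of volumes gives
$$\Pr\{g_i(z)\ne0\}\le\chi^d.\tag{A.14}$$

Fix the method's own random choices. Consider a fictitious run in which, in round $j$, all queries to maps $g_i$ with $i>j$ are answered by zero. By induction, its queries in round $j$ depend only on $\xi_1,\dots,\xi_{j-1}$, and its output is independent of $\xi_k$.

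By (A.14), the true run differs from the fictitious one with probability at most $(k-1)P\chi^d$. Also by (A.14), $r(z^0)>1$ with probability at most $(k-1)\chi^d$. Finally, the fictitious output at index $k$ is within $\epsilon$ of $z_k^*=K\chi^{k-1}\xi_k$ with probability at most $\chi^d$.

Success requires one of these three events. Its probability is therefore at most $2mP\chi^d=1/2$. Averaging over the method's random choices, we find a fixed problem on which the success probability is at most $1/2$. This is a contradiction. □

*Proof of Theorem* 5.5. Rescale as in the proof of Theorem 5.1, so that (5.2) holds with $\lambda_i=1$. It suffices to give a substitute for $\mathrm{Reduce}_d$. After translation and scaling, the current sequence is zero and its residual is at most one, so $|z_i^*|\le1$. As in (A.13), it is enough to reach error $1/(2M^2)$ at every index.

Put $t=\lceil6\ln M/(1-\theta)\rceil$. If $t>M$, forward substitution meets the claimed bound. Otherwise, start with $z^{(2)}=0$ and perform the following two steps $t$ times.

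1. With $z^{(2)}$ frozen, solve the nonexpansive recurrence $z_i^{(1)}=g_i^{(1)}(z_{i-1}^{(1)},z_{i-1}^{(2)})$ in $R^d$ to residual $M^{-7}$, starting from zero.
2. In one round, replace all $z_i^{(2)}$ by $g_i^{(2)}(z_{i-1}^{(1)},z_{i-1}^{(2)})$.

Let $E^2=\sum_i|z_i^{(2)}-z_i^{*(2)}|^2$ before such an iteration. Let $\hat z$ be its result when the first step is exact. By (5.2),
$$|\hat z_i^{(1)}-z_i^{*(1)}|^2+|\hat z_i^{(2)}-z_i^{*(2)}|^2\le|\hat z_{i-1}^{(1)}-z_{i-1}^{*(1)}|^2+\theta^2|z_{i-1}^{(2)}-z_{i-1}^{*(2)}|^2 .$$
Summing over initial segments gives
$$\max_i|\hat z_i^{(1)}-z_i^{*(1)}|\le\theta E,\qquad\sum_i|\hat z_i^{(2)}-z_i^{*(2)}|^2\le\theta^2E^2 .$$
The inexact solve changes each $z_i^{(1)}$ by at most $M^{-7}$. So the new value of $E$ is at most $\theta E+M^{-13/2}$.

Initially $E\le\sqrt M$. Since $t\le M$, we always have $E\le\sqrt M+1$, and after $t$ iterations $E\le2M^{-11/2}$. One more execution of the first step leaves an error of at most $2E+M^{-7}\le1/(2M^2)$ at every index.

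In each execution of the first step, the initial residual is at most
$$1+\sum_i|z_{i-1}^{(2)}|\le1+M+\sqrt M\,E\le4M\le M^3 .$$
Ten calls of $\mathrm{Reduce}_d$ therefore suffice. The substitute takes $O(tn^{2d})$ rounds, which proves the theorem. □
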